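# How far may the preconditioner vary in Douglas–Rachford splitting for absolute value equations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Douglas–Rachford splitting method for the absolute value equation $Ax-|x|=b$ with $\|A^{-1}\|\le1$ has a relaxation parameter $\gamma\in(0,2)$ and a positive definite preconditioner $G$. We let the preconditioner change arbitrarily at every step, subject only to $G\preceq G_k\preceq\kappa G$. Let $\theta<\pi/2$ be the half-angle of the smallest sector containing the numerical ranges of $I-DA^{-1}$ for all signature matrices $D$. For every $A$, convergence on all solvable equations is guaranteed, for each $G$ and all sufficiently small $\gamma$, if and only if $\kappa<\cot^2(\theta/2)$. For $G=I$ and any $\gamma\in(0,2)$ we give a closed-form condition on $\kappa$ and on the relative error of the inner solves. It is sufficient for every $A$ and necessary for every orthogonal $A$ of order at least two. For linear programs it depends on the data only through the condition number $\bar\chi$. Under these conditions the convergence is R-linear, and the iterates tend to infinity if there is no solution.

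*Keywords:* absolute value equation; Douglas–Rachford splitting; variable preconditioner; relative error; numerical range.

## 1. Introduction

This paper concerns the absolute value equation (AVE)
$$e(x):=Ax-|x|-b=0,\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. **Throughout, $A$ is invertible and $\|A^{-1}\|\le1$.** The associated complementarity problem is then monotone, and the solution set $S^*$ may be empty, a point or infinite.

Building on He (1999), Chen, Yu & Han (2023) proposed the Douglas–Rachford splitting (DRs) method
$$2A(x^{k+1}-x^k)=-\gamma\rho_kG^{-1}e(x^k),\qquad \rho_k=\frac{\|e(x^k)\|^2}{\langle e(x^k),G^{-1}e(x^k)\rangle},\tag{1.2}$$
together with an inexact variant. Here $\gamma\in(0,2)$, and $G$ is any symmetric positive definite (SPD) matrix. They leave the choice of $G$ open. Since every fixed $G$ gives convergence on solvable equations, it is tempting to adapt $G$ during the computation. We ask: *how far may $G$ move from step to step if it never settles down?*

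Adaptive metrics for splitting methods are of current interest (Suzuki & Ono, 2026; Zhang, Gao & Udell, 2026). For gradient methods with short steps, uniformly bounded metrics are harmless, because the objective decreases in all of them. A monotone equation has no objective, and the distance to $S^*$ decreases only in the current metric. The general convergence theorems known to us therefore require summable changes of the metric, at least in one direction (He et al., 2002; Combettes & Vũ, 2014; Rockafellar, 2023).

The situation for inexact steps is similar. Relative errors are assumed summable (Rockafellar, 1976), or are corrected by an extra projection (Solodov & Svaiter, 1999), or are bounded in terms of an error-bound constant of the particular instance (Lu & Qu, 2020; Chen, Yu & Han, 2023).

We allow any preconditioners with $G\preceq G_k\preceq\kappa G$ and a constant relative error $\alpha$, with no summability and no correction step. The answer involves two numbers that depend on $A$ alone, an angle $\theta$ and a twist $\omega\ge\tan\theta$, defined in Section 2.

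1. **General matrices, small $\gamma$.** With exact solves, the critical ratio is $\cot^2(\theta/2)$ for every $A$. Below it, the method converges for each $G$ once $\gamma$ is below an explicit bound. At or above it, there is a $G$ for which no choice of $\gamma$ guarantees convergence (Theorems 4.3 and 5.1).

2. **Any $\gamma\in(0,2)$, with $G=I$.** The method converges if
$$\alpha+\sqrt{(1-\gamma)^2+\Big(\omega+\gamma\,\frac{\kappa-1}{2\sqrt\kappa}\Big)^2}<\sqrt{1+\omega^2}.\tag{1.3}$$
For every orthogonal $A$ with $n\ge2$, this condition is also necessary for all runs to converge on all solvable equations (Theorems 4.4 and 5.3).

3. **Linear programs.** These give orthogonal $A$ with $\sqrt{1+\omega^2}=1/\cos\theta=\bar\chi$, the Dikin–Stewart–Todd condition number (Corollary 5.4).

Convergence here refers to solvable equations, is global, and is R-linear. Under the same conditions $\|x^k\|\to\infty$ when $S^*=\emptyset$. In this parameter range, that answers Problem 4.9 of Chen, Yu & Han (2023). For $\omega=0$ and $\kappa=1$, condition (1.3) reads $\alpha<\min\{\gamma,2-\gamma\}$. Up to endpoints, this is the known range for gradient descent with relative errors (Vernimmen & Glineur, 2025).

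The proofs replace the missing objective function by inequalities along closed polygons. The idea that monotonicity and a control of the curl give cyclic monotonicity is due to Archer & Kleinberg (2014), following Saks & Yu (2005). Gemp & Mahadevan (2017) also bound circulations of monotone fields by Stokes' theorem. Lemma 3.1 is a nonlinear relative of the $L^2$ estimate of de Simon (1964). Its use of conjugate functions resembles the phase theory of Chen et al. (2020).

Section 2 contains preliminaries, and Section 3 proves the two polygon inequalities. Section 4 states the method and proves convergence. Section 5 treats sharpness and examples, and Section 6 concludes.

**Notation.** Norms are Euclidean, $\|v\|_G^2=\langle v,Gv\rangle$, and $u^{\mathrm H}$ is the conjugate transpose. The set of diagonal matrices with entries $\pm1$ is $\mathcal D$. The area of the parallelogram spanned by $a$ and $a'$ is $|a\wedge a'|$. We put $\tau(\kappa)=(\kappa-1)/(2\sqrt\kappa)$ and $\cot^2 0=\infty$.

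## 2. Preliminaries

We use the variable $y=Ax$ and set
$$E(y)=y-|A^{-1}y|-b,\qquad Y^*=AS^*.$$
The map $E$ is piecewise affine, with linear parts $M_D=I-DA^{-1}$, $D\in\mathcal D$. Since $I-E$ is nonexpansive, $Y^*$ is closed and convex, $E$ is 2-Lipschitz, and
$$2\langle E(y)-E(y'),y-y'\rangle\ge\|E(y)-E(y')\|^2.\tag{2.1}$$

The *angle* $\theta\in[0,\pi/2)$ and the *twist* $\omega\ge0$ of $A$ are the smallest numbers such that, for all $D\in\mathcal D$ and $u\in\mathbb C^n$,
$$|\operatorname{Im}u^{\mathrm H}M_Du|\le\tan\theta\,\operatorname{Re}u^{\mathrm H}M_Du,\tag{2.2}$$
$$2|\operatorname{Im}u^{\mathrm H}M_Du|\le\omega\|M_Du\|^2.\tag{2.3}$$

**Lemma 2.1.** *Both numbers exist, and $\tan\theta\le\omega$, with equality if $A$ is orthogonal. Moreover, $\ker M_D=\ker M_D^{\mathrm T}=\ker(M_D+M_D^{\mathrm T})$.*

*Proof.* Write $M=M_D$. From $\|I-M\|\le1$ we get
$$2\operatorname{Re}u^{\mathrm H}Mu\ge\|Mu\|^2,\tag{2.4}$$
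with equality if $A$ is orthogonal. The same inequality holds for $M^{\mathrm T}$, which gives the statement about kernels. Hence both sides of (2.3) depend only on the component of $u$ orthogonal to $\ker M$. On that complement $M$ is injective, so $\omega$ is finite. The remaining claims follow from (2.4). □

We need two published results.

**Theorem 2.2.** *Suppose that $S^*\neq\emptyset$.*

(i) (Chen, Yu & Han, 2023, Theorem 4.3 and the discussion after it.) *For $x^*\in S^*$, iteration (1.2) satisfies*
$$\|A(x^{k+1}-x^*)\|_G^2\le\|A(x^k-x^*)\|_G^2-\tfrac14\gamma(2-\gamma)\rho_k\|e(x^k)\|^2,$$
*and it converges to a solution.*

(ii) (Robinson, 1981.) *There are $\mu,\varepsilon>0$ such that $\operatorname{dist}(y,Y^*)\le\mu\|E(y)\|$ whenever $\|E(y)\|\le\varepsilon$.*

The next lemma describes the effect of a preconditioner on the normalized direction in (1.2).

**Lemma 2.3.** *For $f\ne0$ and SPD $H$, let $N_Hf=\|f\|^2H^{-1}f/\langle f,H^{-1}f\rangle$.*

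(i) *If $I\preceq H\preceq\kappa I$, then $N_Hf=f+\zeta$ with $\zeta\perp f$ and $\|\zeta\|\le\tau(\kappa)\|f\|$.*

(ii) *Identify a plane containing $f$ with $\mathbb C$, in either orientation. There is a continuous family $H_\lambda$, $\lambda\ge1$, with $I\preceq H_\lambda\preceq\lambda I$ and $N_{H_\lambda}f=(1+i\tau(\lambda))f$.*

*Proof.* We have $\langle f,N_Hf\rangle=\|f\|^2$. Kantorovich's inequality gives $\|N_Hf\|^2\le\frac{(\kappa+1)^2}{4\kappa}\|f\|^2$, which proves (i).

For (ii), choose the unit vector $p$ in the plane for which $f$ is a positive multiple of $(\sqrt\lambda+i)p$. Put $H_\lambda=I+(\lambda-1)pp^{\mathrm T}$. Then $H_\lambda^{-1}f$ is a positive multiple of $(1+i\sqrt\lambda)p$, hence of $(2\sqrt\lambda+i(\lambda-1))f$. □

## 3. Two polygon inequalities

Call $J:\mathbb R^n\times\mathbb R^n\to\mathbb R$ *cyclically nonnegative* if $\sum_{j<N}J(p_j,p_{j+1})\ge0$ whenever $p_N=p_0$.

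**Lemma 3.1.** *For SPD $G$, and with $p_t=p+t(q-p)$, the function*
$$J_G(p,q)=\int_0^1\Big(\langle E(p_t),q-p\rangle+\sin\theta\,\|E(p_t)\|_{G^{-1}}\|q-p\|_G\Big)dt$$
*is cyclically nonnegative.*

*Proof.* Mollifications of $E$ converge uniformly to $E$. Their Jacobians are averages of the $M_D$, so they satisfy (2.2). We may therefore assume that $E$ is smooth.

We claim that every closed Lipschitz curve $z(t)$ satisfies
$$\Big|\int\langle E(z),\dot z\rangle dt\Big|\le\sin\theta\,\Big(\int\|E(z)\|_{G^{-1}}^2dt\Big)^{1/2}\Big(\int\|\dot z\|_G^2dt\Big)^{1/2}.\tag{3.1}$$
Rescaling time and passing to Fourier partial sums, we may assume that $z$ is a trigonometric polynomial of period $2\pi$. Let $Z$ be its harmonic extension to the unit disc. Put $u=\partial_1Z+i\partial_2Z$ and $M=E'(Z)$. The formulas of Stokes and Green give
$$P:=\int\langle E(z),\dot z\rangle dt=-\iint\operatorname{Im}u^{\mathrm H}Mu,\qquad Q:=\int\langle E(z),\partial_rZ\rangle dt=\iint\operatorname{Re}u^{\mathrm H}Mu.$$
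By (2.2), $|P|\le Q\tan\theta$, so $P^2\le\sin^2\theta\,(P^2+Q^2)$.

The Fourier expansions show that $\dot z$ and $\partial_rZ$ are orthogonal and have equal norms for the inner product $\int\langle\cdot,G\,\cdot\rangle dt$. Bessel's inequality for $G^{-1}E(z)$ yields
$$P^2+Q^2\le\int\|E(z)\|_{G^{-1}}^2dt\int\|\dot z\|_G^2dt,$$
and (3.1) follows.

Now traverse a closed polygon at the speed $\|\dot z\|_G=\|E(z)\|_{G^{-1}}+\varepsilon$. The right side of (3.1) is then at most
$$\sin\theta\int\|\dot z\|_G^2dt=\sin\theta\oint\big(\|E(z)\|_{G^{-1}}+\varepsilon\big)\|dz\|_G.$$
Let $\varepsilon\to0$. □

**Lemma 3.2.** *Let $W(y)=2y-E(y)$. The function*
$$J_\omega(p,q)=\langle E(q),W(q)-W(p)\rangle+\omega\,|E(p)\wedge E(q)|$$
*is cyclically nonnegative.*

*Proof.* For $0<\varepsilon<1$, the map
$$E_\varepsilon=E+\varepsilon W=(1+\varepsilon)I-(1-\varepsilon)(I-E)$$
is a piecewise affine bi-Lipschitz bijection, by the contraction principle. By (2.1), the map $F=W\circ E_\varepsilon^{-1}$ is monotone.

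Almost everywhere, the Jacobian of $F$ is $C=N(M+\varepsilon N)^{-1}$, where $M$ is some $M_D$ and $N=2I-M$. For $z=(M+\varepsilon N)u$ we have
$$z^{\mathrm H}Cz=(Mu)^{\mathrm H}Nu+\varepsilon\|Nu\|^2.$$
By (2.4), $\operatorname{Re}(Mu)^{\mathrm H}Nu\ge0$, so $\|Mu\|\le\|z\|$. Hence
$$|\operatorname{Im}z^{\mathrm H}Cz|=2|\operatorname{Im}u^{\mathrm H}Mu|\le\omega\|z\|^2,$$
that is, $\|C-C^{\mathrm T}\|\le2\omega$.

This bound survives mollification. By Stokes' theorem, the circulation of $F$ around a triangle with vertices $0,a,a'$ is therefore at most $\omega|a\wedge a'|$.

Let $a_j=E_\varepsilon(p_j)$ and add these bounds over the triangles $0,a_j,a_{j+1}$. The radial sides cancel. By monotonicity, the integral along $[a_j,a_{j+1}]$ is at least $\langle F(a_j),a_{j+1}-a_j\rangle$. Thus
$$\sum_j\langle W(p_j),a_{j+1}-a_j\rangle\le\omega\sum_j|a_j\wedge a_{j+1}|.$$
Let $\varepsilon\to0$ and sum by parts. □

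## 4. The method and convergence

**Algorithm 4.1** (DRs with a freely varying preconditioner). Fix $\gamma\in(0,2)$, $\kappa\ge1$, $\alpha\ge0$ and an SPD matrix $G$, and take any $x^0$. At step $k$ let $e_k=e(x^k)$. If $e_k=0$, put $x^{k+1}=x^k$. Otherwise choose any symmetric $G_k$ with $G\preceq G_k\preceq\kappa G$, and any $x^{k+1}$ such that
$$2A(x^{k+1}-x^k)=-\gamma\rho_kG_k^{-1}e_k+\Theta_k,\qquad\|\Theta_k\|\le\alpha\|e_k\|,$$
where $\rho_k=\|e_k\|^2/\langle e_k,G_k^{-1}e_k\rangle$.

A *run* is any sequence generated in this way, and we write $y^k=Ax^k$. The choices may depend on the whole history. A run *resolves* (1.1) if it converges R-linearly to a solution when $S^*\ne\emptyset$, and satisfies $\|x^k\|\to\infty$ when $S^*=\emptyset$.

**Lemma 4.2.** *Let $J$ be $J_G$ or $J_\omega$. Suppose there are $\eta>0$ and $c\ge0$ such that every step of every run satisfies*
$$J(y^k,y^{k+1})\le-\eta\|e_k\|^2+c\big(\|e_k\|_{G^{-1}}^2-\|e_{k+1}\|_{G^{-1}}^2\big).\tag{4.1}$$
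*Then every run resolves (1.1).*

*Proof.* In both cases $J$ is continuous and vanishes on $Y^*\times Y^*$. Also, for some constant $C$,
$$J(p,q)\le C\big(\|E(q)\|+\|p-q\|\big)\|p-q\|.\tag{4.2}$$

Suppose first that $S^*=\emptyset$. The range of $E$ is a finite union of polyhedra and misses $0$. Hence $\|e_k\|\ge\delta$ for some $\delta>0$. Cyclic nonnegativity on the polygon $y^0,\dots,y^N,y^0$ gives
$$\eta\delta^2N\le c\|e_0\|_{G^{-1}}^2+C\big(\|e_0\|+\|y^N-y^0\|\big)\|y^N-y^0\|.$$
Therefore $\|x^N\|\to\infty$.

Now suppose that $S^*\ne\emptyset$. Fix $j<N$, and let $\bar y$ be the point of $Y^*$ nearest to $y^j$. From $y^N$ onwards, replace the run by the one with $G_k=G$ and $\Theta_k=0$. The resulting sequence $\tilde y^k$ is again a run, and it converges to a point of $Y^*$ by Theorem 2.2(i).

Apply cyclic nonnegativity to $\tilde y^j,\dots,\tilde y^m,\bar y,\tilde y^j$ and let $m\to\infty$. Since $J(\tilde y^m,\bar y)\to0$, inequalities (4.1) and (4.2) give
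$$\eta\sum_{k=j}^{N-1}\|e_k\|^2\le c\|e_j\|_{G^{-1}}^2+J(\bar y,y^j)\le C'\operatorname{dist}(y^j,Y^*)^2,$$
with $C'$ independent of $j$ and $N$.

Thus $T_j=\sum_{k\ge j}\|e_k\|^2$ is finite, and $e_k\to0$. For large $j$, Theorem 2.2(ii) now gives $\eta T_j\le C'\mu^2(T_j-T_{j+1})$. So $T_j$ decays geometrically. Since $\|y^{k+1}-y^k\|=O(\|e_k\|)$, the run converges R-linearly, and its limit is a solution. □

The first convergence theorem applies to any reference matrix $G$.

**Theorem 4.3.** *Let $K=\kappa\,\lambda_{\max}(G)/\lambda_{\min}(G)$ and $\beta=\frac{\kappa-1}{\kappa+1}+\frac{K\alpha}{\gamma}$. If $\gamma K<2$ and*
$$\beta\Big(1+\frac{6\gamma K^{3/2}}{2-\gamma K}\Big)<\cos\theta,\tag{4.3}$$
*then, for every $b$, every run resolves (1.1).*

*Proof.* We verify (4.1) for $J_G$ at a step with $e_k\neq0$. Let $g_-$ and $g_+$ be the smallest and largest eigenvalues of $G$. Put
$$v=G^{1/2}(y^{k+1}-y^k),\qquad f(t)=G^{-1/2}E\big(y^k+t(y^{k+1}-y^k)\big),$$
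$$a=\|f(0)\|,\qquad d=f(1)-f(0),\qquad\Delta=a^2-\|f(1)\|^2.$$

*Form of the step.* The eigenvalues of $G^{1/2}G_k^{-1}G^{1/2}$ lie in $[1/\kappa,1]$. With $m=\frac{\kappa+1}{2\kappa}\in[1/\kappa,1]$, this gives
$$\|m^{-1}G^{1/2}G_k^{-1}G^{1/2}-I\|\le\frac{\kappa-1}{\kappa+1}.$$
Also $g_-\le\rho_k\le\kappa g_+$ and $\|G^{1/2}\Theta_k\|\le\alpha g_+a$. Put $h=\gamma m\rho_k/2$ and $\bar h=\gamma m\kappa g_+/2$. Then
$$v=-h\big(f(0)+\xi\big),\qquad\|\xi\|\le\beta a,\qquad\bar h/K\le h\le\bar h.$$

*Variation of the residual.* Define $\delta\ge0$ by $\delta^2=2\langle v,d\rangle/g_-$. By (2.1) and monotonicity,
$$\|f(t)-f(0)\|^2\le\frac{2t}{g_-}\langle v,f(t)-f(0)\rangle\le\delta^2\qquad(0\le t\le1).$$
Moreover, $-\langle f(0)+\xi,d\rangle=g_-\delta^2/(2h)\ge\delta^2/(\gamma K)$. With $\nu=(2-\gamma K)/(\gamma K)>0$, we obtain
$$-\Delta=2\langle f(0),d\rangle+\|d\|^2\le-\nu\delta^2+2\beta a\delta\le-\frac\nu2\delta^2+\frac{2\beta^2}{\nu}a^2.$$
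By (4.3), we can fix $\varepsilon>2\sqrt K\beta/\nu$ with $\beta+3\varepsilon<\cos\theta$. Then
$$h\delta^2\le\bar h\delta^2\le\varepsilon^2ha^2+\frac{2\bar h}{\nu}\Delta.\tag{4.4}$$

*Cost of the step.* For any vectors $f$ and $w$,
$$2\langle f,w\rangle+2\sin\theta\,\|f\|\|w\|\le\|f+w\|^2-\cos^2\theta\,\|f\|^2.$$
Take $f=f(t)$ and $w=v/h$. Then $\|f+w\|\le\beta a+\delta$ and $\|f\|^2\ge a^2-2a\delta$, so
$$2J_G(y^k,y^{k+1})\le h\big[(\beta^2-\cos^2\theta)a^2+2(\beta+\cos^2\theta)a\delta+\delta^2\big].$$
Use $2a\delta\le\varepsilon a^2+\delta^2/\varepsilon$ and then (4.4). This gives
$$2J_G(y^k,y^{k+1})\le\big[(\beta+\varepsilon)^2-(1-2\varepsilon)\cos^2\theta\big]ha^2+C\Delta,$$
where $C>0$ does not depend on the step.

The bracket is negative, because $\beta+\varepsilon<(1-2\varepsilon)\cos\theta$. Since $ha^2\ge\bar h\|e_k\|^2/(Kg_+)$, we have (4.1). □

For $G=I$ the whole range of $\gamma$ can be covered.

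**Theorem 4.4.** *Let $G=I$ and $\gamma\in(0,2)$. If (1.3) holds, then, for every $b$, every run resolves (1.1).*

*Proof.* We verify (4.1) for $J_\omega$. Write
$$e=e_k,\qquad d=e_{k+1}-e_k,\qquad s=2(y^{k+1}-y^k),\qquad\tau=\tau(\kappa),$$
$$R=\sqrt{1+\omega^2},\qquad L=\sqrt{(1-\gamma)^2+(\omega+\gamma\tau)^2}.$$
Condition (1.3) says that $\alpha+L<R$.

*Enclosing the possible steps in a ball.* By Lemma 2.3(i), $s=-\gamma(e+\zeta)+\Theta_k$ with $\zeta\perp e$ and $\|\zeta\|\le\tau\|e\|$. Let $\lambda=\omega/(\omega+\gamma\tau)$, with $\lambda=1$ if the denominator vanishes. Put
$$g=1-\lambda(1-\gamma)\in(0,2),\qquad R'=\sqrt{(1-g)^2+\omega^2}=\lambda L.$$
Then $g-\gamma=(1-\lambda)(1-\gamma)$ and $\gamma\tau=(1-\lambda)(\omega+\gamma\tau)$. Hence $r=s+ge$ satisfies
$$\|r\|\le\sigma\|e\|,\qquad\sigma:=(1-\lambda)L+\alpha<R-R'.\tag{4.5}$$

*Cost of the step.* We have $W(y^{k+1})-W(y^k)=s-d$, and $\langle d,s-d\rangle\ge0$ by (2.1). Choose $f\perp e$ with $\|f\|\le\|e\|$ and $\langle f,d\rangle=|e\wedge d|=|e_k\wedge e_{k+1}|$. Set
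$$m=\frac R{R-R'}\ge1,\qquad c=\frac{mg}2.$$
Adding the nonnegative term $(m-1)\langle d,s-d\rangle$ and then maximizing over $d$, we find
$$\begin{aligned}
&J_\omega(y^k,y^{k+1})+c\big(\|e_{k+1}\|^2-\|e_k\|^2\big)\\
&\quad=\langle e+d,s-d\rangle+\omega\langle f,d\rangle+c\big(2\langle e,d\rangle+\|d\|^2\big)\\
&\quad\le\langle e,s\rangle+\langle d,mr-e+\omega f\rangle-\frac{m(2-g)}2\|d\|^2\\
&\quad\le-g\|e\|^2+\langle e,r\rangle+\frac{\|mr-e+\omega f\|^2}{2m(2-g)}\\
&\quad=-g\|e\|^2+\frac{m^2\|r\|^2+2m\langle r,(1-g)e+\omega f\rangle+\|e\|^2+\omega^2\|f\|^2}{2m(2-g)}\\
&\quad\le\Big[-g+\frac{m^2\sigma^2+2m\sigma R'+R^2}{2m(2-g)}\Big]\|e\|^2.
\end{aligned}$$
The last bracket increases strictly with $\sigma\ge0$. At $\sigma=R-R'$ it equals
$$-g+\frac{R^2-R'^2}{2-g}=0.$$
By (4.5) it is negative, which proves (4.1). □

**Remark 4.5.** Both theorems apply to tails of runs, so their hypotheses are needed only for large $k$. Their proofs use only that $I-E$ is nonexpansive and piecewise affine. They therefore hold for the corresponding iteration in $y$ with any such map, if the $M_D$ are replaced by the linear parts of $E$ on its full-dimensional pieces.

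## 5. Sharpness and examples

The nonconvergent runs below stay inside one orthant. Given $D\in\mathcal D$, set
$$x^*=D(1,\dots,1)^{\mathrm T},\qquad b=Ax^*-|x^*|.\tag{5.1}$$
Then (1.1) is solvable, and $e(x)=M_DA(x-x^*)$ near $x^*$.

### 5.1 General matrices

**Theorem 5.1.** *Let $\alpha=0$.*

(i) *If $\kappa<\cot^2(\theta/2)$, then for each SPD $G$ there is $\gamma_0>0$ such that, for all $\gamma<\gamma_0$ and all $b$, every run resolves (1.1).*

(ii) *If $\kappa\ge\cot^2(\theta/2)$, there are an SPD $G$ and a solvable equation (1.1) with the following property. For every $\gamma\in(0,2)$, some run has residuals bounded away from zero.*

*Proof.* The inequality $\kappa<\cot^2(\theta/2)$ is equivalent to $\frac{\kappa-1}{\kappa+1}<\cos\theta$, and also to $\tau(\kappa)\tan\theta<1$. So (i) follows from Theorem 4.3.

In (ii) we have $\theta>0$. Choose $D$ for which (2.2) is sharp, and write $M=M_D$. Let $P$ be the orthogonal projector onto $\ker M$, and set
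$$G=\tfrac12(M+M^{\mathrm T})+P.$$
By Lemma 2.1, $G$ is SPD. On $(\ker M)^\perp$, the matrix $G^{-1/2}MG^{-1/2}$ is the identity plus a skew-symmetric matrix of norm $\tan\theta$. So it acts on some invariant plane $\Pi\cong\mathbb C$ as multiplication by $1+i\tan\theta$.

Take $b$ from (5.1) and put $u^k=G^{1/2}A(x^k-x^*)$. Suppose that $u^k\in\Pi$ is small and nonzero. Then
$$f=G^{-1/2}e_k=(1+i\tan\theta)u^k.$$
Choose $G_k=G^{1/2}H_\lambda G^{1/2}$, with $H_\lambda$ from Lemma 2.3(ii) and $1\le\lambda\le\kappa$. This gives
$$u^{k+1}=u^k-t_\lambda\,(1+i\tau(\lambda))(1+i\tan\theta)\,u^k\in\Pi,$$
where $t_\lambda>0$ is continuous in $\lambda$.

For $\lambda=1$, Theorem 2.2(i) gives $\|u^{k+1}\|<\|u^k\|$. For $\lambda=\kappa$, the product of the two complex factors has real part $1-\tau(\kappa)\tan\theta\le0$, so $\|u^{k+1}\|>\|u^k\|$. Some intermediate $\lambda$ therefore preserves the norm. Choosing it at every step keeps the run on a small circle, on which the residual does not vanish. □

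**Example 5.2.**

(a) The numerical range of $M_D$ lies in the disc with centre $1$ and radius $\|A^{-1}\|$, so $\sin\theta\le\|A^{-1}\|$. For the test matrix $A=\operatorname{tridiag}(-1,8,-1)$ of Chen, Yu & Han (2023), the critical ratio is thus at least $(6+\sqrt{35})^2>141$.

(b) For $0<\varepsilon<1$, let
$$A^{-1}=\begin{bmatrix}1-\varepsilon&-\varepsilon\\ \varepsilon&1-\varepsilon\end{bmatrix}.$$
The matrices $M_I$ and $M_{-I}$ are normal, with eigenvalues $\varepsilon(1\pm i)$ and $2-\varepsilon\pm i\varepsilon$. The other two $M_D$ are symmetric. Hence $\theta=\pi/4$ and $\omega=1/\varepsilon$.

The critical ratio is $3+2\sqrt2$ for every $\varepsilon$, although $\|A^{-1}\|\to1$ and $\omega\to\infty$ as $\varepsilon\to0$. In particular, Theorem 4.3 does not follow from Theorem 4.4.

### 5.2 Orthogonal matrices

**Theorem 5.3.** *Let $A$ be orthogonal, $n\ge2$, $G=I$ and $\gamma\in(0,2)$. Every run resolves (1.1) for every $b$ if and only if (1.3) holds. If (1.3) fails, some run on a solvable equation has constant nonzero residual norm.*

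*Proof.* Sufficiency is Theorem 4.4.

Each $M_D$ is normal, and its nonzero eigenvalues have the form $2/(1+iq)$ with $q$ real. By (2.3), $\omega$ is the largest $|q|$ that occurs. If $\omega>0$, some $M_D$ therefore acts on an invariant plane $\Pi\cong\mathbb C$ as multiplication by $2/(1+i\omega)$.

The same is true if $\omega=0$. In that case all $DA^{-1}$ are symmetric, which forces $A$ to be diagonal, and $D=-A$ gives $M_D=2I$.

Take $b$ from (5.1), and let $u^k=A(x^k-x^*)\in\Pi$ be small and nonzero. By Lemma 2.3(ii), we can arrange that $\rho_kG_k^{-1}e_k=(1-it)e_k$ for any $t\in[0,\tau(\kappa)]$. We may also take $\Theta_k=ze_k$ for any $z\in\mathbb C$ with $|z|\le\alpha$. Then
$$u^{k+1}=\frac{1-\gamma+i(\omega+\gamma t)+z}{1+i\omega}\,u^k.$$
The multiplier has modulus less than $1$ at $t=z=0$. If (1.3) fails, its largest modulus is at least $1$. Some admissible $(t,z)$ thus gives modulus exactly $1$, and we use it at every step. □

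### 5.3 Linear programs

Consider
$$\min\{c^{\mathrm T}p:\ Bp=h,\ p\ge0\},$$
where $B\in\mathbb R^{m\times n}$ has rank $m\ge1$ and $n\ge2$. Let $P$ be the orthogonal projector onto the range of $B^{\mathrm T}$, and set
$$A=I-2P,\qquad b=-2B^{\mathrm T}(BB^{\mathrm T})^{-1}h-2(I-P)c.$$
With $p=\max(x,0)$ and $q=\max(-x,0)$, we have $Ax-|x|=-2Pp-2(I-P)q$. So (1.1) expresses primal–dual optimality, and (1.2) with $G=I$ is the usual relaxed Douglas–Rachford method for this program. Every $b$ arises from some $(h,c)$.

Define
$$\bar\chi=\sup_\Lambda\|B^{\mathrm T}(B\Lambda B^{\mathrm T})^{-1}B\Lambda\|,$$
where $\Lambda$ runs over the positive diagonal matrices. Let the columns of $Z$ be an orthonormal basis of the range of $B^{\mathrm T}$. By Stewart (1989) and O'Leary (1990), $1/\bar\chi$ is the smallest nonzero singular value among all row submatrices of $Z$.

**Corollary 5.4.** *Here $\cos\theta=1/\bar\chi$ and $\omega=\sqrt{\bar\chi^2-1}$. The critical ratio in Theorem 5.1 is $(\bar\chi+1)/(\bar\chi-1)$. For $G=I$, every run resolves (1.1) for all $(h,c)$ if and only if*
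$$\alpha+\sqrt{(1-\gamma)^2+\big(\sqrt{\bar\chi^2-1}+\gamma\tau(\kappa)\big)^2}<\bar\chi.$$
*In particular, with $G_k\equiv I$ the exact condition is $\alpha<\bar\chi-\sqrt{\bar\chi^2-\gamma(2-\gamma)}$.*

*Proof.* The eigenvalues described in the proof of Theorem 5.3 show that $\cos\theta=(1+\omega^2)^{-1/2}$ is the smallest nonzero singular value among the matrices $M_D/2$.

Write $D=I-2P_V$, where $P_V$ projects onto a coordinate subspace $V$. Then $DM_D/2=P-P_V$. The singular values of $P-P_V$ in $(0,1)$ are the sines of the principal angles in $(0,\pi/2)$ between $V$ and the range of $Z$. These are also the singular values of $(I-P_V)Z$ in $(0,1)$.

Hence $\cos\theta=1/\bar\chi$. The rest follows from Theorems 5.1 and 5.3. □

For the simplex constraint $B=(1,\dots,1)$ we have $\bar\chi=\sqrt n$. With $\gamma=1$ and $G_k\equiv I$, the critical relative error is therefore $\sqrt n-\sqrt{n-1}$.

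## 6. Conclusions

For AVEs with $\|A^{-1}\|\le1$, the preconditioner of the DRs method may keep changing forever, within limits that depend on $A$ but not on $b$ or $x^0$. We have determined these limits exactly in two settings:

(i) for every $A$, when the reference matrix $G$ is arbitrary and $\gamma$ is small;

(ii) for every orthogonal $A$ with $n\ge2$ and every $\gamma\in(0,2)$, when $G=I$, jointly with the error tolerance.

For a nonorthogonal $A$ and a prescribed $\gamma$, our conditions are only sufficient, and the exact threshold remains open. The theorems identify safe choices of $G_k$. They do not say which of those choices is fastest.

## References

Archer, A. & Kleinberg, R. (2014) Truthful germs are contagious: a local-to-global characterization of truthfulness. *Games Econom. Behav.*, **86**, 340–366.

Chen, C., Yu, D. & Han, D. (2023) Exact and inexact Douglas–Rachford splitting methods for solving large-scale sparse absolute value equations. *IMA J. Numer. Anal.*, **43**, 1036–1060.

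Chen, C., Zhao, D., Chen, W., Khong, S. Z. & Qiu, L. (2020) Phase of nonlinear systems. arXiv:2012.00692.

Combettes, P. L. & Vũ, B. C. (2014) Variable metric forward–backward splitting with applications to monotone inclusions in duality. *Optimization*, **63**, 1289–1318.

de Simon, L. (1964) Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. *Rend. Sem. Mat. Univ. Padova*, **34**, 205–223.

Gemp, I. & Mahadevan, S. (2017) Online monotone games. arXiv:1710.07328.

He, B.-S. (1999) Inexact implicit methods for monotone general variational inequalities. *Math. Program.*, **86**, 199–217.

He, B.-S., Liao, L.-Z., Han, D. & Yang, H. (2002) A new inexact alternating directions method for monotone variational inequalities. *Math. Program.*, **92**, 103–118.

Lu, M. & Qu, Z. (2020) An adaptive proximal point algorithm framework and application to large-scale optimization. arXiv:2008.08784.

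O'Leary, D. P. (1990) On bounds for scaled projections and pseudoinverses. *Linear Algebra Appl.*, **132**, 115–117.

Robinson, S. M. (1981) Some continuity properties of polyhedral multifunctions. *Math. Program. Stud.*, **14**, 206–214.

Rockafellar, R. T. (1976) Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, **14**, 877–898.

Rockafellar, R. T. (2023) Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm. *Comput. Optim. Appl.*, **86**, 1327–1346.

Saks, M. & Yu, L. (2005) Weak monotonicity suffices for truthfulness on convex domains. *Proc. 6th ACM Conference on Electronic Commerce*, 286–293.

Solodov, M. V. & Svaiter, B. F. (1999) A hybrid projection-proximal point algorithm. *J. Convex Anal.*, **6**, 59–70.

Stewart, G. W. (1989) On scaled projections and pseudoinverses. *Linear Algebra Appl.*, **112**, 189–193.

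Suzuki, Y. & Ono, S. (2026) Learning variable metrics for convergent proximal splitting algorithms. arXiv:2610.22204.

Vernimmen, P. & Glineur, F. (2025) Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

Zhang, W., Gao, W. & Udell, M. (2026) Operator splitting methods with online scaling. arXiv:2609.10732.
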